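# The Number of Solutions to Sparse LCP with a P$_k$-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Shang, Pan and Li showed that the $s$-sparse solutions of a linear complementarity problem (LCP) form a bounded set when all principal minors of order up to $s$ are positive. We determine how large this set can be. Fix $s\le k<2s$, and let the $n\times n$ matrix have positive principal minors up to order $k$. The maximum number of $s$-sparse solutions is $\Theta(n^{2s-k})$, also among symmetric matrices. If the restricted condition number of order $k$ is bounded by a constant $\kappa\ge4k^2$, the exponent is halved: the maximum is $n^{\lceil(2s-k)/2\rceil-o(1)}$. For symmetric matrices with this bound, the $o(1)$ cannot be removed when $2s-k\ge3$, and for $s=k=3$ the maximum equals the Ruzsa–Szemerédi number up to constant factors. For positive semidefinite matrices and $k=s$, the exact maximum follows from the upper bound theorem for polytopes.

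**Key words.** Sparse linear complementarity problems, P$_k$-matrices, number of solutions, restricted condition number, Ruzsa–Szemerédi problem

**AMS subject classifications.** 90C33, 05C35, 52B05

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a point of
$$\mathrm{sol}(M,q):=\{x\in\mathbb R^n:\ x\ge0,\ Mx+q\ge0,\ \langle x,Mx+q\rangle=0\}.$$
In game theory and portfolio selection, solutions with few nonzero entries are of particular interest. The sparse LCP asks for a point of
$$\mathrm{sol}_s(M,q):=\{x\in\mathrm{sol}(M,q):\ \|x\|_0\le s\},$$
where $\|x\|_0$ is the number of nonzero entries of $x$.

Zhou, Shang, Pan and Li [16] solve this problem by minimizing a merit function over the $s$-sparse vectors. For their analysis they introduce P$_s$-matrices, whose principal minors of order up to $s$ are positive. For such matrices they obtain two results on the solution set. It is bounded [16, Theorem 4.4]. If $M$ is also entrywise nonnegative and $q$ has at most $s$ negative entries, then exactly one solution is supported on those entries [16, Theorem 4.3].

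A P-matrix always gives a unique solution, so one may hope to improve boundedness to something close to uniqueness. We show how far this can go, and what is gained by assuming more positive minors, good conditioning or positive semidefiniteness. Whenever $\mathrm{sol}_s(M,q)$ is nonempty, it is the set of global minimizers of the model in [16], so our bounds count those minimizers too.

### 1.1. Counting solutions

The LCP has a unique solution for every $q$ exactly when $M$ is a P-matrix, and finitely many for every $q$ exactly when no principal minor vanishes [5]. Chen and Xiang [4] gave conditions under which sparse solutions can be found by convex minimization. Abo Khamis, Gilbert, Ngo and Rudra [1] bounded the number of solutions of sparse approximation problems beyond the range of uniqueness. Vickers and Cannings [15] and Bomze, Schachinger and Ullrich [3] studied how many stable strategies, or strict local solutions of a standard quadratic program, can coexist. For P$_k$-matrices with $s\le k<2s$, we know of no earlier determination of the growth in $n$ of the number of $s$-sparse solutions.

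On the combinatorial side, let $\mathrm{rs}(n)$ be the largest number of triangles in a graph on $n$ vertices in which no edge lies in two triangles. Ruzsa and Szemerédi [14], using Behrend's construction [2], proved
$$n^2\exp(-O(\sqrt{\log n}))\le \mathrm{rs}(n)=o(n^2).$$
Gowers and Janzer [8] extended this to larger cliques by placing vertices on spheres. The graph in our Theorem 4.3 is a lattice version of theirs. The new part is that well-conditioned sparse LCPs are governed by this problem, from above as well as from below.

### 1.2. Contributions

Fix $s\le k<2s$ and let $n$ grow.

i) The maximum of $|\mathrm{sol}_s(M,q)|$ over P$_k$-matrices is $\Theta(n^{2s-k})$, see Theorem 3.1. The examples are symmetric, and the solutions counted are strictly complementary.

ii) If the restricted condition number is at most a constant $\kappa\ge4k^2$, the maximum is $n^{\rho-o(1)}$ with $\rho=\lceil(2s-k)/2\rceil$, see Theorems 4.1 and 4.3. For symmetric matrices with this bound, it is $o(n^\rho)$ when $\rho\ge2$, and $\Theta(\mathrm{rs}(n))$ when $s=k=3$, see Theorem 4.4.

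iii) For positive semidefinite P$_s$-matrices, the class used in the convergence theorem of [16], we give the exact maximum, see Theorem 5.1.

### 1.3. Organization

Section 2 collects definitions and tools. Sections 3, 4 and 5 treat general, well-conditioned and positive semidefinite matrices. Section 6 lists what remains open. All proofs are in the appendix.

### 1.4. Notation

Write $[n]:=\{1,\dots,n\}$, $e$ for a vector of ones, $I_n$ for the identity and $\|\cdot\|$ for the Euclidean or spectral norm. Subvectors and submatrices are written $x_T$ and $M_{TT}$. A solution $x$ is *strictly complementary* if $x+Mx+q>0$. Unless stated otherwise,
$$1\le s\le k\le2s-1,\qquad n\ge k,$$
and
$$d:=2s-k,\qquad p:=\lfloor k/2\rfloor,\qquad \rho:=s-p=\lceil d/2\rceil .$$

## 2. Preliminaries

**Definition 2.1.** A matrix $M$ is a *P$_k$-matrix* if its principal minors of order up to $k$ are positive. Put
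$$\tau_k(M):=\min\Big\{\max_i h_i(Mh)_i:\ \|h\|_0\le k,\ \|h\|_\infty=1\Big\}.$$
By [16, Proposition 2.5] and compactness, $M$ is a P$_k$-matrix if and only if $\tau_k(M)>0$. Its *restricted condition number* is then
$$\kappa_k(M):=\max_{i,j}|M_{ij}|\,/\,\tau_k(M)\ \ge 1 .$$

The constant $\tau_n$ is the one used by Mathias and Pang [9]. A sparse version of it appears in the proof of [16, Theorem 4.4].

**Lemma 2.2.**

1) Let $M$ be a P$_k$-matrix, let $x\ne x'$ belong to $\mathrm{sol}(M,q)$, and put $h:=x-x'$. For every $J\subseteq[n]$ with $|J|\le k$,
$$\|h_J\|_\infty\le\kappa_k(M)\,\|h_{J^c}\|_1. \tag{2.1}$$
In particular, $|\mathrm{supp}(x)\cup\mathrm{supp}(x')|>k$.

2) If $M$ is a symmetric P$_k$-matrix, then $h^\top Mh\ge\tau_k(M)\|h\|^2$ whenever $\|h\|_0\le k$.

3) If $\lambda>0$ and $h^\top Mh\ge\lambda\|h\|^2$ whenever $\|h\|_0\le k$, then $\tau_k(M)\ge\lambda/k$.

The lemma holds for every $k$. By part 1), a P$_{2s}$-matrix admits at most one $s$-sparse solution, which is why we assume $k<2s$.

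We also use three known results. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the kernel. Removing the kernel from a member leaves its *petal*.

**Proposition 2.3.**

1) (Sunflower lemma [7].) Let $L\ge1$. A family of sets of size at most $p$ that contains no sunflower with more than $L$ members has at most $p!\,L^p$ members.

2) (Graph removal lemma [6, 14].) For every $j\ge3$ and $\delta>0$ there is $\delta'>0$ with the following property. If a graph on $n$ vertices has at most $\delta'n^j$ cliques of size $j$, then all of them can be destroyed by deleting at most $\delta n^2$ edges.

3) (Upper bound theorem [10].) For $n>s\ge1$, a polytope of dimension $n-s$ with at most $n$ vertices has at most
$$U(n,s):=\binom{\lfloor(n+s)/2\rfloor}{s}+\binom{\lfloor(n+s-1)/2\rfloor}{s}$$
facets. The convex hull of $n$ distinct points on the moment curve in $\mathbb R^{n-s}$ attains this number.

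## 3. General P$_k$-matrices

Our first result shows that each further order of positive minors removes exactly one power of $n$.

**Theorem 3.1.**

1) For every P$_k$-matrix $M\in\mathbb R^{n\times n}$ and every $q$,
$$|\mathrm{sol}_s(M,q)|\le\binom nd\Big/\binom sd\le\Big(\frac{3n}{s}\Big)^{d}.$$

2) For every $n\ge k$ there are a symmetric P$_k$-matrix $M\in\mathbb R^{n\times n}$ and a vector $q$ with at least $\big(n/(4s^3)\big)^{d}$ strictly complementary solutions having exactly $s$ nonzero entries.

**Remark 3.2.**

i) The solutions in part 2) persist under small perturbations of $(M,q)$, because they are strictly complementary and their principal blocks are nonsingular.

ii) The construction splits the coordinates into $s$ blocks and lets each word of a code select one coordinate in every block. The difficulty is to keep *all* principal submatrices of order $k$ positive definite, including those that miss some blocks. We achieve this by slightly tilting the block constraints, so that every missed block imposes an extra equation on the others.

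## 4. Well-conditioned P$_k$-matrices

### 4.1. An upper bound

A bound on $\kappa_k(M)$ halves the exponent, with no assumption on $q$ or on the sizes of the nonzero entries of the solutions.

**Theorem 4.1.** Let $M$ be a P$_k$-matrix with $\kappa_k(M)\le\kappa$, and put $C:=p!\,(3s^2\kappa^2)^{sp}$. For every $q$ and every $K\subseteq[n]$, at most $C$ points of $\mathrm{sol}_s(M,q)$ have a support $T\supseteq K$ with $|T\setminus K|\le p$. Consequently,
$$|\mathrm{sol}_s(M,q)|\le C\,(n+1)^{\rho}.$$

For fixed $s$ and $k$ with $d\ge2$, matrices as in Theorem 3.1 2) must therefore have $\kappa_k(M)\ge n^{\Omega(1)}$.

### 4.2. A matching construction

Call a set of vertices of a graph *good* if it is independent, has $s$ elements, and every other vertex has at least $p+1$ neighbors in it. These are the $(p+1)$-dominating independent sets of size $s$ in the terminology of [12]. The next lemma turns them into solutions, in the spirit of the Motzkin–Straus formulation [11].

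**Lemma 4.2.** Let $B$ be the adjacency matrix of a graph on $n$ vertices, and put
$$M:=(p+\tfrac34)I_n+B,\qquad q:=-(p+\tfrac34)e. \tag{4.1}$$
Then $M$ is a P$_k$-matrix with $\kappa_k(M)\le4k^2$, and the indicator vector of every good set is a strictly complementary solution.

**Theorem 4.3.** There is a constant $c=c(s)$ such that, for all sufficiently large $n$, some instance of the form (4.1) satisfies
$$|\mathrm{sol}_s(M,q)|\ge n^{\rho}\exp\big(-c\sqrt{\log n}\big).$$

### 4.3. The loss in the exponent

Let $N_\kappa(n,s,k)$ be the maximum of $|\mathrm{sol}_s(M,q)|$ over all $q$ and all *symmetric* P$_k$-matrices of order $n$ with $\kappa_k(M)\le\kappa$. In this class, a factor tending to zero is unavoidable in Theorem 4.3 once $\rho\ge2$.

**Theorem 4.4.** Fix $s$, $k$ and $\kappa\ge4k^2$.

1) If $\rho\ge2$, then $N_\kappa(n,s,k)=o(n^\rho)$.

2) If $s=k=3$, then $N_\kappa(n,3,3)=\Theta(\mathrm{rs}(n))$.

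**Remark 4.5.**

i) For $\rho\ge2$, Theorems 4.3 and 4.4 show that $N_\kappa(n,s,k)$ is not $\Theta(n^\alpha)$ for any real $\alpha$.

ii) The matrices (4.1) are entrywise nonnegative. Taking $k=s$ shows what happens to [16, Theorem 4.3] when its condition on $q$ is dropped: there can be $n^{\lceil s/2\rceil-o(1)}$ sparse solutions, even with a symmetric, well-conditioned matrix.

## 5. Positive semidefinite P$_s$-matrices

The convergence result [16, Theorem 5.2] assumes that the P$_s$-matrix is also positive semidefinite. The count then reduces to the upper bound theorem.

**Theorem 5.1.** Let $1\le s<n$. If $M$ is a positive semidefinite P$_s$-matrix, not necessarily symmetric, then $|\mathrm{sol}_s(M,q)|\le U(n,s)$ for every $q$. Equality holds for some symmetric matrix of this kind and some $q$.

For fixed $s$ we have $U(n,s)\sim2^{1-s}\binom ns$. Thus a fixed fraction of all supports of size $s$ can still carry solutions.

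## 6. Conclusion

For fixed $s\le k<2s$, the worst-case number of $s$-sparse solutions with a P$_k$-matrix has exponent $2s-k$. Under a constant bound $\kappa\ge4k^2$ on the restricted condition number, the exponent is $\lceil(2s-k)/2\rceil$. Hence the boundedness result of [16] improves to a polynomial count, and these exponents cannot be lowered. We have not determined whether Theorem 4.4 1) holds without symmetry, nor the exponent for positive semidefinite P$_k$-matrices with $k>s$.

## Appendix A. Proofs of the results in Sections 2–5

### A.1. Proof of Lemma 2.2

1) Put $y:=Mx+q$ and $y':=Mx'+q$. For every $i$,
$$h_i(Mh)_i=-x_iy_i'-x_i'y_i\le0.$$
Let $u$ agree with $h$ on $J$ and vanish elsewhere, and put $w:=h-u$. We may assume $u\ne0$. Some $i\in J$ then satisfies
$$\tau_k(M)\|u\|_\infty^2\le u_i(Mu)_i=h_i(Mh)_i-u_i(Mw)_i\le\|u\|_\infty\,\max_{j,l}|M_{jl}|\,\|w\|_1 .$$
This is (2.1). If the union of the two supports had at most $k$ elements, taking it as $J$ would give $h=0$.

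2) Let $|J|\le k$ and let $u$ be an eigenvector of $M_{JJ}$ with eigenvalue $\lambda$ and $\|u\|_\infty=1$. Extend $u$ by zeros. Then $u_i(Mu)_i=\lambda u_i^2$ for all $i$, so $\lambda\ge\tau_k(M)$.

3) The sum $h^\top Mh=\sum_ih_i(Mh)_i$ has at most $k$ nonzero terms and is at least $\lambda\|h\|_\infty^2$. ∎

### A.2. Proof of Theorem 3.1

1) Enlarge the support of each sparse solution to a set of size $s$. By Lemma 2.2 1), the sets of two different solutions have a union of size greater than $k$, so they share fewer than $d$ elements. Each subset of $[n]$ of size $d$ therefore lies in at most one of them. This gives the first inequality. The second follows from
$$s(s-1)\cdots(s-d+1)\ge(s!)^{d/s}\ge(s/3)^d.$$

2) Put $m:=\lfloor n/s\rfloor\ge n/(2s)$. We build an instance on $sm$ coordinates whose quadratic form is positive on all nonzero $k$-sparse vectors. The remaining coordinates are then added as an identity block with $q_j=1$.

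*Step 1: a code.* We use a Reed–Solomon generator matrix [13], lifted to the integers. Choose a prime $\ell$ with $s\le\ell\le2s$. Let $G$ be the $s\times d$ matrix whose entry $G_{ij}\in\{0,\dots,\ell-1\}$ is the residue of $i^{j-1}$ modulo $\ell$. Any $d$ rows of $G$ are linearly independent over $\mathbb R$, because their determinant is a nonzero Vandermonde determinant modulo $\ell$.

Let $\mathcal C:=G\mathbb R^d$. A *word* is a point of $\mathcal C\cap\{0,\dots,m-1\}^s$. If $z\in\mathbb Z^d$ and $0\le z_j<m/(2s^2)$ for all $j$, then $Gz$ is a word. So the number of words is at least
$$\big(m/(2s^2)\big)^d\ge\big(n/(4s^3)\big)^d.$$

Call a pair of sets $J_0,J_2\subseteq[s]$ *admissible* if $|J_2|\le k-s+|J_0|$. For such a pair, the vectors of $\mathcal C$ supported in $J_2$ form a space of dimension
$$\max\{d-s+|J_2|,0\}\le|J_0|.$$
Hence $\mu\mapsto(E\mu)_{J_0}$ is injective on that space for all $E$ in an open dense subset of $\mathbb R^{s\times s}$. Fix one $E$ that works for all admissible pairs.

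Let $\Pi$ be the orthogonal projector onto $\mathcal C^\perp$. For each admissible pair, the quadratic form in parentheses below is positive definite. So there is $\gamma>0$ such that
$$\gamma\big(\|\Pi\mu\|^2+\|(E\mu)_{J_0}\|^2+\|\mu_{J_2^c}\|^2\big)\ge2\|\mu\|^2 \tag{A.1}$$
for all $\mu\in\mathbb R^s$ and all admissible pairs.

*Step 2: the instance.* Index the coordinates by $(i,a)$ with $i\in[s]$ and $a\in\{0,\dots,m-1\}$. Those with a given $i$ form block $i$. Define
$$\sigma_i(x):=\sum_ax_{ia},\qquad \mu_i(x):=\sum_aa\,x_{ia},\qquad A_\eta x:=\sigma(x)+\eta E\mu(x),$$
$$Q(x):=\gamma\|\Pi\mu(x)\|^2-\|\mu(x)\|^2+\tfrac14\|x\|^2,\qquad g(x):=Q(x)+\sum_{i,a}a^2x_{ia}.$$
For $\eta,\varepsilon>0$, define the symmetric matrix $M$ and the vector $q$ by
$$Mx+q=\nabla\Big(g(x)+\frac1{2\varepsilon}\|A_\eta x-e\|^2\Big).$$
Then $h^\top Mh=2Q(h)+\|A_\eta h\|^2/\varepsilon$.

*Step 3: every word gives a solution.* Let $c$ be a word and $T:=\{(i,c_i):i\in[s]\}$. For $x$ supported in $T$ and $\lambda\in\mathbb R^s$, put $y:=\nabla g(x)+A_\eta^\top\lambda$. Consider the square linear system
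$$y_T=0,\qquad A_\eta x-e=\varepsilon\lambda \tag{A.2}$$
in the unknowns $(x_T,\lambda)$.

At $\eta=\varepsilon=0$, the second equation gives $x_T=e$. Then $\mu(x)=c$ and $\Pi c=0$, so
$$y_{ia}=a^2-2ac_i+\tfrac12x_{ia}+\lambda_i .$$
The first equation now gives $\lambda_i=c_i^2-\frac12$. Thus (A.2) is nonsingular at $\eta=\varepsilon=0$, and its solution satisfies
$$y_{ia}=(a-c_i)^2-\tfrac12\ge\tfrac12\qquad(a\ne c_i).$$

There are finitely many words. By continuity, there is $\delta>0$ such that for all $\eta,\varepsilon\in(0,\delta)$ and every word, (A.2) has a solution with $x_T>0$ and $y_{T^c}>0$. The second equation of (A.2) shows that $y=Mx+q$. So $x$ is a strictly complementary solution with support $T$.

*Step 4: the P$_k$ property.* Fix $\eta\in(0,\delta)$ with $\gamma m^2\eta^2\|E\|^2\le1$. Let $h\ne0$ satisfy $\|h\|_0\le k$ and $A_\eta h=0$, and write $\sigma:=\sigma(h)$ and $\mu:=\mu(h)$. Then $\sigma=-\eta E\mu$.

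Let $J_0$ be the set of blocks where $h$ vanishes, and $J_2$ the set of blocks where $h$ has at least two nonzero entries. Since $k\ge\|h\|_0\ge s-|J_0|+|J_2|$, this pair is admissible.

For $i\in J_0$ we have $\sigma_i=0$, so $(E\mu)_{J_0}=0$. For $i\notin J_2$ we have $|\mu_i|\le m|\sigma_i|$, so $\|\mu_{J_2^c}\|\le m\eta\|E\|\|\mu\|$. Now (A.1) gives $\gamma\|\Pi\mu\|^2\ge\|\mu\|^2$, and hence $Q(h)\ge\|h\|^2/4>0$.

It follows that $\|A_\eta h\|$ is bounded away from zero on the compact set
$$\{h:\ \|h\|=1,\ \|h\|_0\le k,\ Q(h)\le0\}.$$
For sufficiently small $\varepsilon\in(0,\delta)$, we therefore have $h^\top Mh>0$ for all nonzero $k$-sparse $h$. Thus $M$ is a P$_k$-matrix. ∎

### A.3. Proof of Theorem 4.1

By Lemma 2.2 1), the support of one sparse solution is never contained in the support of another.

Suppose the supports $T_1,\dots,T_m$ of sparse solutions $x^1,\dots,x^m$, with $m\ge2$, form a sunflower with kernel $H$ and petals $R_a$ of size at most $p$. The petals are nonempty. Number the solutions so that
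$$\theta:=\|x^1_{R_1}\|_\infty=\min_a\|x^a_{R_a}\|_\infty>0.$$

Apply (2.1) to $x^a-x^1$ with $J=T_a$. Outside $J$ this difference is supported in $R_1$, so
$$\|x^a_H-x^1_H\|_\infty\le\kappa s\theta .$$
For $a\ne b$, apply (2.1) to $x^a-x^b$ with $J=R_a\cup R_b$, which has at most $2p\le k$ elements. This gives
$$\theta\le\kappa\|x^a_H-x^b_H\|_1\le\kappa s\|x^a_H-x^b_H\|_\infty .$$
In particular, $H\neq\emptyset$. The open cubes of side $\theta/(\kappa s)$ centered at the points $x_H^a$ are disjoint and lie in a cube of side $2\kappa s\theta+\theta/(\kappa s)$. Comparing volumes,
$$m\le(2s^2\kappa^2+1)^{|H|}\le(3s^2\kappa^2)^s=:L.$$

Now fix $K$ and consider the sets $T\setminus K$, where $T\supseteq K$ is a support with $|T\setminus K|\le p$. A sunflower among them yields a sunflower of supports with petals of size at most $p$. By Proposition 2.3 1), there are at most $p!\,L^p=C$ such sets.

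Finally, every support $T$ contains a set $K$ with $|K|\le\rho$ and $|T\setminus K|\le p$. There are at most $(n+1)^\rho$ possible sets $K$. ∎

### A.4. Proof of Lemma 4.2

Let $\|h\|_0\le k$. Let $\alpha$ be the sum of the positive entries of $h$ and $-\beta$ the sum of its negative entries. Since $0\le B_{ij}\le1$,
$$h^\top Bh\ge-2\alpha\beta\ge-\tfrac12\|h\|_1^2\ge-\tfrac k2\|h\|^2 .$$
As $p\ge(k-1)/2$, we obtain $h^\top Mh\ge\|h\|^2/4$. Lemma 2.2 3) gives $\tau_k(M)\ge1/(4k)$. All entries of $M$ lie in $[0,k]$, so $\kappa_k(M)\le4k^2$.

If $x$ is the indicator vector of a good set $T$, then $(Mx+q)_v=0$ for $v\in T$ and $(Mx+q)_v\ge1/4$ for $v\notin T$. ∎

### A.5. Proof of Theorem 4.3

By Lemma 4.2, it suffices to find a graph with many good sets. We follow the geometric idea of [8].

Let $D$ and $R$ be positive integers. Consider the tuples $z=(z_1,\dots,z_\rho)$ with each $z_l\in[R]^D$. Their Gram matrices have entries in $[DR^2]$. Hence some family $Z$ of tuples has a common Gram matrix and satisfies
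$$|Z|\ge R^{D\rho}(DR^2)^{-\rho^2}. \tag{A.3}$$
For $i\in[s]$, put
$$v_i(z):=\sum_{l=1}^\rho i^{\,l-1}z_l\in[s^\rho R]^D.$$
The inner products $\omega_{ij}:=\langle v_i(z),v_j(z)\rangle$ do not depend on $z\in Z$.

The vertices of the graph are the distinct pairs $(i,v_i(z))$ with $i\in[s]$ and $z\in Z$. Two different vertices $(i,v)$ and $(j,w)$ are *nonadjacent* exactly when $i\ne j$ and $\langle v,w\rangle=\omega_{ij}$. Each set
$$T_z:=\{(i,v_i(z)):i\in[s]\}$$
is independent. These sets are distinct, since $v_i(z)$ is a polynomial in $i$ of degree less than $\rho\le s$ with coefficients $z_l$.

Let $(i,v)\notin T_z$ be a vertex. Suppose it is nonadjacent to $(j,v_j(z))$ for all $j$ in a set $J$ of size $\rho$. Lagrange interpolation gives $v_i(z)=\sum_{j\in J}\alpha_jv_j(z)$ for some real numbers $\alpha_j$. Therefore
$$\langle v,v_i(z)\rangle=\sum_{j\in J}\alpha_j\omega_{ij}=\langle v_i(z),v_i(z)\rangle=\omega_{ii}=\|v\|^2 .$$
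This forces $v=v_i(z)$, a contradiction. So $(i,v)$ has at least $s-\rho+1=p+1$ neighbors in $T_z$, and $T_z$ is good.

The graph has at most $(s^{\rho+1}R)^D$ vertices. Take
$$D:=\lceil\sqrt{\log n}\,\rceil,\qquad R:=\lfloor n^{1/D}/s^{\rho+1}\rfloor.$$
For large $n$ we have $R\ge n^{1/D}/(2s^{\rho+1})$. Bring the number of vertices up to $n$ by adding vertices adjacent to all others. The sets $T_z$ remain good because $s\ge p+1$. By (A.3),
$$|Z|\ge n^\rho(2s^{\rho+1})^{-D\rho}(Dn^{2/D})^{-\rho^2}\ge n^\rho\exp(-c\sqrt{\log n})$$
for a constant $c$ depending only on $s$. ∎

### A.6. Proof of Theorem 4.4

Let $\rho\ge2$, which includes the case $s=k=3$. Then $p\ge1$ and $k\le2s-3$. Let $M$ be a symmetric P$_k$-matrix with $\kappa_k(M)\le\kappa$. All constants below depend only on $s$, $k$ and $\kappa$.

Theorem 4.1, with $s-1$ in place of $s$, shows that $O(n^{\rho-1})$ solutions have fewer than $s$ nonzero entries. Let $X$ be the set of solutions with exactly $s$ nonzero entries. We may assume that $X\ne\emptyset$.

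*Step 1: normalization.* Scale $M$ and $q$ separately so that $\max|M_{ij}|=1$ and $\max_{x\in X}\|x\|_\infty=1$. Then $\tau_k(M)\ge1/\kappa$. Also $|q_v|=|(Mx)_v|\le s$ whenever $v\in\mathrm{supp}(x)$ and $x\in X$.

Choose $\bar x\in X$ with $\|\bar x\|_\infty=1$. For any other $x\in X$, inequality (2.1) with $J=\mathrm{supp}(\bar x)$ gives $1-\|x\|_\infty\le\kappa s\|x\|_\infty$. Hence
$$\|x\|_\infty\ge\beta:=1/(1+\kappa s)\qquad(x\in X).$$
Put $\varepsilon:=\beta^2/(4s^2\kappa)$.

*Step 2: a homogeneous subfamily.* List each support $T$ as $v_1(T),\dots,v_s(T)$, with a largest entry of its solution at $v_1(T)$. There are a partition $V_1,\dots,V_s$ of $[n]$ and a family $\mathcal F$ of supports, with $|X|=O(|\mathcal F|)$, such that:

(a) $v_i(T)\in V_i$ for all $T\in\mathcal F$ and $i\in[s]$;

(b) for all $i,j$, each of the numbers $M_{v_i(T)v_j(T)}$ and $q_{v_i(T)}$ varies by at most $\varepsilon$ as $T$ ranges over $\mathcal F$;

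(c) distinct members of $\mathcal F$ share fewer than $\rho$ elements.

Indeed, under a uniformly random partition each support satisfies (a) with probability $s^{-s}$, so some partition retains at least this fraction. The numbers in (b) lie in $[-s,s]$, so the pigeonhole principle retains a further constant fraction. By Theorem 4.1, each support shares $\rho$ or more elements with at most $\binom s\rho C$ supports. A greedy selection then gives (c).

*Step 3: rigidity.* We prove the following claim.

> Let $T\in\mathcal F$. Let $W=\{u_1,\dots,u_s\}$, with $u_i\in V_i$, be such that every pair in $W$ lies in some member of $\mathcal F$. If $|W\cap T|\ge\rho$, then $u_1=v_1(T)$.

Let $x$ be the solution with support $T$. Define $x'$ by $x'_{u_i}:=x_{v_i(T)}$, with zeros elsewhere. Put $F(z):=\frac12z^\top Mz+q^\top z$. By (a) and (b), corresponding entries of $M$ and $q$ on $W$ and $T$ differ by at most $\varepsilon$. Therefore
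$$F(x')-F(x)\le(s^2/2+s)\varepsilon<\beta^2/(2\kappa). \tag{A.4}$$

The vector $h:=x'-x$ vanishes on $W\cap T$, so $\|h\|_0\le2p\le k$. If $u_1\ne v_1(T)$, then $\|h\|\ge\beta$. Symmetry, complementarity of $x$ and Lemma 2.2 2) then give
$$F(x')-F(x)=\langle Mx+q,x'\rangle+\tfrac12h^\top Mh\ge\beta^2/(2\kappa).$$
This contradicts (A.4) and proves the claim.

*Step 4: proof of 1).* Fix a set $K$ with one element in each of $V_{p+3},\dots,V_s$. It has $\rho-2$ elements and is empty when $\rho=2$. Let $\mathcal F_K$ consist of the members of $\mathcal F$ that contain $K$. Let $\mathcal G_K$ be the graph on $[n]$ whose edges are the pairs inside the sets $T\setminus K$ with $T\in\mathcal F_K$. By (c), these sets are edge-disjoint cliques of size $p+2$.

Any clique of size $p+2$ in $\mathcal G_K$ has the form $\{u_1,\dots,u_{p+2}\}$ with $u_i\in V_i$. Let $W$ be its union with $K$. Every pair in $W$ lies in a member of $\mathcal F_K$. Let $T$ be the unique member of $\mathcal F_K$ containing $u_{p+1}$ and $u_{p+2}$. Then $|W\cap T|\ge\rho$, so $u_1=v_1(T)$ by the claim.

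Since $p\ge1$, the vertex $u_1$ is thus determined by the other vertices of the clique. So $\mathcal G_K$ has at most $n^{p+1}$ cliques of size $p+2$.

Let $\delta>0$. By Proposition 2.3 2), once $n$ exceeds a threshold depending only on $\delta$ and $p$, deleting at most $\delta n^2$ edges destroys all these cliques. Edge-disjointness gives $|\mathcal F_K|\le\delta n^2$. Summing over the at most $n^{\rho-2}$ sets $K$ gives $|\mathcal F|\le\delta n^\rho$, which proves 1).

*Step 5: proof of 2).* Here $p=1$, $\rho=2$ and $K=\emptyset$. Step 4 shows that every triangle of $\mathcal G_\emptyset$ is a member of $\mathcal F$. So no edge lies in two triangles, and $|\mathcal F|\le\mathrm{rs}(n)$. Since $\mathrm{rs}(n)\ge\lfloor n/3\rfloor$, the $O(n)$ solutions with smaller support do not affect the order. Thus $N_\kappa(n,3,3)=O(\mathrm{rs}(n))$.

Conversely, take a graph attaining $\mathrm{rs}(n)$. A vertex outside a triangle has at most one neighbor in it. Every triangle is therefore a good set of the complementary graph, and Lemma 4.2 gives $N_\kappa(n,3,3)\ge\mathrm{rs}(n)$. ∎

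### A.7. Proof of Theorem 5.1

*Upper bound.* We may assume that there are at least two sparse solutions. Let $W$ be the union of all their supports and $m:=|W|$. Then $m>s$ by Lemma 2.2 1). For solutions $x$ and $x'$,
$$0\le\langle x-x',M(x-x')\rangle=-\langle x,Mx'+q\rangle-\langle x',Mx+q\rangle .$$
Both inner products on the right are nonnegative, so they vanish. Hence every sparse solution satisfies $M_{WW}x_W+q_W=0$.

Any $s$ columns of $M_{WW}$ are linearly independent, since they contain a nonsingular principal block. For a generic $R\in\mathbb R^{s\times m}$, the same holds for $A:=RM_{WW}$. The sparse solutions are therefore vertices of
$$X:=\{x\in\mathbb R^W:\ x\ge0,\ Ax=-Rq_W\}.$$
Their average $\bar x$ is strictly positive on $W$. So there are vectors $a_i\in\ker A$ with
$$X-\bar x=\{z\in\ker A:\ \langle a_i,z\rangle\le1\ \text{for all } i\in W\}.$$

Each vertex $z$ of this set defines a hyperplane $\{a\in\ker A:\langle a,z\rangle=1\}$. It supports $\mathrm{conv}\{a_i\}$ and contains $m-s$ linearly independent points $a_i$. Different vertices give different hyperplanes. As there are at least two, $\mathrm{conv}\{a_i\}$ has dimension $m-s$, and these hyperplanes define facets. By Proposition 2.3 3), their number is at most $U(m,s)\le U(n,s)$.

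*Equality.* Take $n$ distinct points $a_i$ on the moment curve in $\mathbb R^{n-s}$. Translate them so that the origin is interior to their convex hull and lies on no hyperplane spanned by them. Then any $n-s$ of them are linearly independent.

Let $V$ be the matrix with rows $a_i^\top$. Let $M$ be the orthogonal projector whose kernel is the range of $V$, and put $q:=-Me$. A nonzero vector of $\ker M$ has at most $n-s-1$ zero entries. Hence $M$ is a symmetric positive semidefinite P$_s$-matrix.

Each of the $U(n,s)$ facets of $\mathrm{conv}\{a_i\}$ is defined by a valid inequality $\langle a,z\rangle\le1$. The vector $x:=e-Vz$ is nonnegative, has at least $n-s$ zero entries, and satisfies $Mx+q=0$. Different facets give different vectors $x$. ∎
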